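\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Reff}{R_{\rm eff}}
\newcommand{\Rave}{R_{\rm ave}}
\newcommand{\Rmax}{R_{\rm max}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\diam}{diam}

\title{Average resistance of vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The average effective resistance of a toroidal grid of side $M$ is about $M/12$ in dimension one, about $\frac1{2\pi}\log M$ in dimension two, and about the inverse of the degree in high dimension. We show that these three terms account for the resistance of every finite connected vertex-transitive simple graph with unit resistors. To such a graph, with $N$ nodes and degree $\Delta$, we attach a flat torus of dimension at most two, with sides $M_1,M_2\ge0$, and we prove that
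\[
\Rave=\frac1\Delta+\frac1N\left(\frac{M_2^2}{12}+\frac{M_1M_2}{2\pi}\log_+M_1\right)+O\!\left(\frac1B\right),
\]
where $B>\Delta$ is the number of nodes within two hops of a node. The implied constant is absolute, though ineffective, and the order of the error is optimal. Similar formulas hold for the resistance between any two nodes and for the heat kernel. They yield the optimal constant in the resistance bound conjectured by Benjamini and Kozma, and a linear relation between maximal hitting time, mean hitting time and relaxation time, with error $O(N)$. The proofs use a structure theorem of Tessera and Tointon.
\end{abstract}

\section{Introduction}\label{sec:intro}

The effective resistances of a graph determine the commute times of its random walk~\cite{LP}. Their average $\Rave$ also measures the performance of a network: it is proportional to the mean square error of least-squares estimation from relative measurements~\cite{BH}, and to the steady-state disagreement of continuous-time consensus under noise~\cite{BJMP}. One would therefore like to know which features of the topology decide its value.

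\subsection*{Effective resistance in toroidal grids}

For grids, the deciding feature is the dimension. Rossi, Frasca and Fagnani~\cite{RFF} studied the constants involved. The ring of length $M$ has $\Rave\sim M/12$. For the $M_1\times M_2$ toroidal grid, their bounds combine a term $M_2/(12M_1)$ with a logarithm whose coefficient is $1/(2\pi)$. In dimension $d\ge3$ they proved that $\Rave$ has order $1/d$ in the limit of long equal sides, and their computations suggested the value $1/(2d)$, the inverse of the degree. The note~\cite{RFFnote} relates these results to earlier work on random walks, and~\cite{CJK} gives fine spectral asymptotics for discrete tori.

The analysis in~\cite{RFF} needs the explicit eigenvalues of the grid. Its authors expected, however, that the role of dimension would persist in less structured networks. Here we confirm this for all networks that look the same from every node, that is, for vertex-transitive graphs. This class contains the Cayley graphs of all finite groups. Its members have in general no coordinates and no explicit spectrum.

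\subsection*{Effective resistance in vertex-transitive graphs}

Let $N$, $\Delta$ and $D$ be the size, degree and diameter of a vertex-transitive graph, and let $\Rmax$ be its largest effective resistance. Proving and strengthening a conjecture of Benjamini and Kozma~\cite{BK}, Tessera and Tointon~\cite[Theorem~2.3]{TTres} showed that%
\footnote{Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $O(x)$ is a quantity of modulus at most $Cx$. None of them depends on the degree. We write $\log_+x=\log\max\{1,x\}$.}
\begin{equation}\label{eq:TT}
c\left(\frac1\Delta+\frac{D^2}{\Delta N}\right)\le\Rmax\le C\left(\frac1\Delta+\frac{D^2\log(N/\Delta)}{N}\right).
\end{equation}
The constants are unspecified, and the two sides can differ by a factor of order $\Delta\log N$. For bounded degree, related upper bounds on the heat kernel appear in~\cite{BHT}. More precise results need further hypotheses. Von Luxburg, Radl and Hein~\cite{LRH} show that resistances in a regular graph are close to $2/\Delta$ when the spectral gap is large. Kotani and Sunada~\cite{KS} obtain heat kernel asymptotics on a fixed periodic graph. On the metric side, Benjamini, Finucane and Tessera~\cite{BFT} prove that the scaling limits of vertex-transitive graphs of polynomially large diameter are tori.

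We replace the bounds~\eqref{eq:TT} by a formula, with no hypothesis on degree, growth or spectral gap. Every vertex-transitive graph behaves electrically like a flat torus of dimension at most two, to which each node is attached through a resistor of value $1/\Delta$. The rest of the graph contributes $O(1/B)$, where $B$ is the size of a ball of radius two.

The one deep result that we use is a theorem of Tessera and Tointon on groups containing a ball of subcubic volume~\cite{TTballs}, which refines the work of Breuillard, Green and Tao~\cite{BGT}. We also borrow two techniques. The use of harmonic flows as coordinates, and as phases of approximate eigenvectors, comes from~\cite{KS}. Counting eigenvalues by a spectral embedding comes from Lyons and Oveis Gharan~\cite{LO}. What we add is the choice of a torus for an arbitrary vertex-transitive graph, and a comparison with that torus which is uniform over all graphs and all scales.

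\subsection*{Paper structure}

Section~\ref{sec:results} defines the torus and states the results. Section~\ref{sec:proofs} proves them by matching the small Laplacian eigenvalues of the graph with those of its torus. Section~\ref{sec:concl} discusses what remains open.

\section{Problem statement and main results}\label{sec:results}

Throughout, $G=(V,E)$ is a finite connected vertex-transitive simple graph with $N\ge2$ nodes, degree $\Delta$ and diameter $D$. Each edge is a unit resistor. As in~\cite{RFF}, we set
\[
\Rave=\frac1{2N^2}\sum_{u,v\in V}\Reff(u,v),
\]
and we let $\Rmax=\max_{u,v}\Reff(u,v)$. The Laplacian $L$ is $\Delta I$ minus the adjacency matrix, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We fix a node $o$, write $b(n)$ for the number of nodes within distance $n$ of $o$, and put
\[
B=b(2),\qquad\text{so that}\qquad \Delta<B\le\min\{N,\Delta^2+1\}.
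\]

\subsection{The torus of a vertex-transitive graph}

A \emph{flow} is a real function on oriented edges with $\omega(u,v)=-\omega(v,u)$. We use the two norms
\[
\|\omega\|_\infty=\max_{e\in E}|\omega(e)|,\qquad |\omega|^2=\frac1N\sum_{e\in E}\omega(e)^2.
\]
We write $\int_w\omega$ for the sum of $\omega$ along a walk $w$, and call it a \emph{period} if $w$ is closed. A flow is \emph{source-free} if $\sum_{v\sim u}\omega(u,v)=0$ at every node $u$. A source-free flow with zero periods is the gradient of a harmonic function, and so it vanishes. We call a source-free flow with integer periods a \emph{winding}. The windings thus form a lattice. The basic example is the current $1/M$ circulating in a ring of length $M$.

Next we mark the radius at which $G$ stops growing at least cubically:
\[
r=\min\{n\ge r_0:\ n\text{ is even and } b(n)\le\varepsilon n^3B\}.
\]
Here $\varepsilon$ and $r_0$ are absolute constants, fixed in Section~\ref{sec:structure}. A winding is \emph{slow} if $\|\omega\|_\infty\le1/(6r)$. Let $\Lambda$ be the lattice generated by the slow windings, let $X$ be its real span with the Euclidean norm $|\cdot|$, and let $\Lambda^*\subset X$ be the dual lattice. The \emph{torus of $G$} is the flat torus
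\[
\T=X/\Lambda^*.
\]
Each walk $w$ has a displacement $y(w)\in X$, defined by $\langle\omega,y(w)\rangle=\int_w\omega$ for all $\omega\in X$. Closed walks have displacement in $\Lambda^*$. We therefore obtain a map $\phi:V\to\T$ by sending $v$ to the displacement of any walk from $o$ to $v$.

\begin{proposition}[Dimension]\label{prop:dim}
The torus $\T$ has dimension at most two.
\end{proposition}

If $\dim\T\ge1$, we fix a nonzero $\omega_*\in\Lambda$ that minimizes $|\omega_*|$. The \emph{sides} of $\T$ are
\[
M_2=\frac1{|\omega_*|},\qquad M_1=\frac{\operatorname{area}(\T)}{M_2},
\]
with the conventions that $M_1=0$ if $\T$ is a circle and $M_1=M_2=0$ if $\T$ is a point. Hermite's inequality for planar lattices gives $M_1\le\frac2{\sqrt3}M_2$.

For a two-dimensional toroidal grid, $r$ is bounded by an absolute constant. If both side lengths are at least $6r$, then the windings along the two axes are slow, and by Proposition~\ref{prop:dim} they generate $\Lambda$. In that case $M_1\le M_2$ are the side lengths of the grid.

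\subsection{Formulas for the resistance}

\begin{theorem}[Resistance formula]\label{thm:main}
Every finite connected vertex-transitive graph satisfies
\begin{equation}\label{eq:ave}
\Rave=\frac1\Delta+\frac1N\left(\frac{M_2^2}{12}+\frac{M_1M_2}{2\pi}\log_+M_1\right)+O\!\left(\frac1B\right).
\end{equation}
Moreover, for all nodes $u\ne v$,
\begin{equation}\label{eq:pair}
\Reff(u,v)=\frac2\Delta+\frac1N\left(M_2^2\,s(1-s)+\frac{M_1M_2}{\pi}\log_+\min\{M_1,\rho\}\right)+O\!\left(\frac1B\right).
\end{equation}
Here $\rho$ is the distance between $\phi(u)$ and $\phi(v)$ in $\T$, and $s$ is the fractional part of $\langle\omega_*,\phi(u)-\phi(v)\rangle$, or zero if $\T$ is a point.
\end{theorem}

The three terms of~\eqref{eq:ave} are the three regimes of~\cite{RFF}. In particular, along any sequence of vertex-transitive graphs, $\Rave=O(1/\Delta)$ if and only if the two torus terms are $O(1/\Delta)$. If $B/\Delta\to\infty$, which is a coordinate-free way of saying that the dimension diverges, then $\Rave\sim1/\Delta$ if and only if they are $o(1/\Delta)$.

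On hypercubes of large dimension the error in~\eqref{eq:ave} has order exactly $1/B$; see Section~\ref{sec:sharp}. Hence $B$ cannot be replaced by $b(3)$. The error can be identified, however, when the local structure of the graph is fixed and transient. Recall that $G_n$ converges locally to $G_\infty$ if, for each radius, their balls are eventually isomorphic as rooted graphs.

\begin{theorem}[Asymptotics]\label{thm:local}
Let finite connected vertex-transitive graphs $G_n$ converge locally to an infinite, connected, locally finite graph $G_\infty$. Suppose that the resistance $R_\infty$ from a node of $G_\infty$ to infinity is finite. Then, with $N,M_1,M_2$ referring to $G_n$,
\[
\Rave(G_n)=R_\infty+\frac1N\left(\frac{M_2^2}{12}+\frac{M_1M_2}{2\pi}\log_+M_1\right)+o(1).
\]
\end{theorem}

Both theorems come from a comparison between the heat kernels of $G$ and of $\T$. These are
\[
p_t(u,v)=(e^{-tL})_{uv},\qquad q_t(x)=\sum_{\omega\in\Lambda}e^{-t\ell_\omega}e^{2\pi i\langle\omega,x\rangle},\qquad\text{where }\ell_\omega=4\pi^2|\omega|^2.
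\]

\begin{theorem}[Heat kernel]\label{thm:heat}
For every finite connected vertex-transitive graph, all nodes $u,v$ and all $t\ge1$,
\[
\left|p_t(u,v)-\frac1N\,q_t\bigl(\phi(u)-\phi(v)\bigr)\right|\le\frac{C}{B\,t^{3/2}}.
\]
\end{theorem}

The error decays like the heat kernel of a three-dimensional grid, and that example shows that the exponent $3/2$ is optimal.

\subsection{Estimates by spectral gap and diameter}

The following consequences make no reference to the torus.

\begin{theorem}[Sharp estimates]\label{thm:sharp}
Every finite connected vertex-transitive graph satisfies
\begin{align}
\Rmax&=2\Rave+\frac{\pi^2}{3N\lambda_2}+O\!\left(\frac1B\right),\label{eq:identity}\\
\Rave&\le\frac1\Delta+\frac{2\pi}{\sqrt3}\,\frac{\log_+(1/\lambda_2)}{N\lambda_2}+\frac CB,\label{eq:gap}\\
\Rmax&\le\frac2\Delta+\frac{3\sqrt3}{\pi}\,\frac{D^2\log D}{N}+\frac CB.\label{eq:diam}
\end{align}
The constants $2\pi/\sqrt3$ and $3\sqrt3/\pi$ cannot be decreased, even among graphs of degree four.
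\end{theorem}

We comment on each relation in turn.
\begin{enumerate}
\item For the simple random walk on $G$, the maximal hitting time is $t_{\rm hit}=N\Delta\Rmax/2$, the mean hitting time is $t_{\rm ave}=N\Delta\Rave$, and the inverse spectral gap is $t_{\rm rel}=\Delta/\lambda_2$. Thus~\eqref{eq:identity} reads
\[
t_{\rm hit}=t_{\rm ave}+\frac{\pi^2}{6}\,t_{\rm rel}+O\!\left(\frac{N\Delta}{B}\right),
\]
and the error is always $O(N)$.
\item The $d$-dimensional toroidal grid of side $M$ has $B\ge cd^2$ and $1/\lambda_2\le M^2$. For this special case, \eqref{eq:ave} and~\eqref{eq:gap} give $\Rave=\frac1{2d}+O(d^{-2})$ uniformly in $d,M\ge3$, which is the trend observed in~\cite{RFF}.
\item Inequality~\eqref{eq:diam} is the bound of Benjamini and Kozma with the optimal coefficient of $D^2\log D/N$.
\end{enumerate}

\section{Resistance, eigenvalues and windings}\label{sec:proofs}

Let $L^+$ be the pseudoinverse of $L$. Every function of $L$ commutes with $\Aut(G)$ and so has constant diagonal. Hence
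\begin{equation}\label{eq:green}
\Rave=L^+_{oo},\quad \Reff(u,v)=2(L^+_{oo}-L^+_{uv}),\quad L^+_{uv}=\int_0^\infty\Bigl(p_t(u,v)-\frac1N\Bigr)\ud t.
\end{equation}
We give $\C^V$ the inner product $\langle f,g\rangle=\frac1N\sum_vf(v)\overline{g(v)}$, with norm $\|\cdot\|$. If $(\psi_i)$ is an orthonormal eigenbasis of $L$, then $h(L)_{uv}=\frac1N\sum_ih(\lambda_i)\psi_i(u)\overline{\psi_i(v)}$ for any function $h$. Since $|h|(L)$ has constant diagonal, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\sum_i|h(\lambda_i)|\,|\psi_i(u)|\,|\psi_i(v)|\le\sum_i|h(\lambda_i)|.
\end{equation}
We also use the following consequence of integration by parts, for positive numbers $x_j$ and $a,t>0$:
\begin{equation}\label{eq:laplace}
\#\{j:x_j\le x\}\le Kx^a\ \text{ for all }x>0\quad\Longrightarrow\quad\sum_je^{-tx_j}\le\Gamma(a+1)Kt^{-a}.
\end{equation}

\subsection{Growth and symmetry}\label{sec:structure}

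The following is the case $d=2$ of~\cite[Corollary~1.11]{TTballs}. In the terminology of that paper, a $2$-nilpotent group is one generated by two commuting elements. The index bound there is the largest order of a finite subgroup of $GL_2(\Z)$, which is $12$.

\begin{theorem}[Tessera and Tointon]\label{thm:TT}
There are $\varepsilon_0>0$ and $n_0\in\mathbb N$ with the following property. Let $\mathcal G$ be a group with a finite symmetric generating set $S$ containing the identity. If $|S^n|\le\varepsilon_0n^3|S|$ for some integer $n\ge n_0$, then $\mathcal G$ has normal subgroups $H\le A$ such that $H\subset S^n$, the quotient $A/H$ is abelian, and $[\mathcal G:A]\le12$.
\end{theorem}

We fix $\varepsilon=\min\{\varepsilon_0/8,10^{-7}\}$ and $r_0=\max\{2n_0,46\}$. Take $\mathcal G=\Aut(G)$ and $S=\{g:d(o,go)\le2\}$, where $d$ is the graph distance. Then $S^n=\{g:d(o,go)\le2n\}$, so $|S^n|/|S|=b(2n)/B$. Theorem~\ref{thm:TT} thus applies with $n=r/2$, and we keep the resulting groups $H$ and $A$ from now on.

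By normality, each element of $H$ moves every node by at most $r$, and $A$ has at most $12$ orbits, all of the same size. Since $G$ is connected, every node is within distance $11$ of every orbit of $A$. We call a walk \emph{short} if it has length at most $23$ and goes from $o$ to the orbit $Ao$.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] We have $b(n)\ge cBn^3$ for $2\le n\le r$, and $b(n)\ge Bn/10$ for $2\le n\le D$. In particular, $r^3+D\le CN/B$.
\item[(b)] If an $A$-invariant source-free flow has zero sum along every short walk, then it vanishes.
\item[(c)] The group $A$ is generated by elements that move every node by at most $r+45$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $n\le r_0$ use $b(n)\ge B$. For $r_0<n\le r$, apply the minimality of $r$ to the largest even integer below $n$. For the second bound, place disjoint balls of radius two at the nodes of a geodesic from $o$ whose distances from $o$ are multiples of $5$ not exceeding $n-2$.

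(b) Let $a\in A$ and let $v_0=o,\dots,v_n=ao$ be a walk with $n\ge1$. Join each $v_i$ to a node $a_io\in Ao$ by a path of length at most $11$, taking $a_0=1$, $a_n=a$ and trivial paths at the two ends. The walk from $a_io$ through $v_i$ and $v_{i+1}$ to $a_{i+1}o$ is the image under $a_i$ of a short walk. The auxiliary paths cancel when these walks are concatenated. So every period of an $A$-invariant flow is a sum of its sums along short walks, and (b) follows.

(c) The same construction writes $a$ as the product of the elements $a_i^{-1}a_{i+1}$, each of which moves $o$ by at most $23$. Let $g$ be such an element, and let $v$ be within distance $11$ of $a'o$, where $a'\in A$. Since $ga'=ha'g$ for some $h\in H$, we have $d(ga'o,a'o)\le r+23$. Hence $d(gv,v)\le r+45$.
\end{proof}

If $\omega$ is an $A$-invariant flow, then $\sum_{v\sim u}\omega(u,v)^2$ is constant on each orbit of $A$. An orbit has at least $N/12$ nodes, so
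\begin{equation}\label{eq:sup}
\|\omega\|_\infty^2\le\max_u\sum_{v\sim u}\omega(u,v)^2\le24|\omega|^2\le\ell_\omega .
\end{equation}

\subsection{The lattice of slow windings}

For a winding $\omega$, let $f_\omega(v)=\exp(2\pi i\int_w\omega)$, where $w$ is any walk from $o$ to $v$. For a character $\chi$ of $A$ that is trivial on $H$, let
\[
W_\chi=\{f\in\C^V:\ f(av)=\chi(a)f(v)\text{ for all }a\in A,\ v\in V\}.
\]
These spaces are mutually orthogonal and invariant under $L$. Since $A/H$ is abelian, their sum is the space $W$ of all $H$-invariant functions.

\begin{lemma}\label{lem:invariant}
Every flow in $X$ is $A$-invariant. If $\omega$ is slow, then $f_\omega$ lies in one of the spaces $W_\chi$, and distinct slow windings give distinct characters.
\end{lemma}

\begin{proof}
Let $\omega$ be slow and let $a$ be one of the generators in Lemma~\ref{lem:structure}(c). For each $v$, choose a path $\gamma_v$ from $v$ to $av$ of length at most $r+45$. An edge $(u,v)$, its image under $a$, and the paths $\gamma_u,\gamma_v$ form a closed walk of length at most $2r+92\le4r$. The corresponding period of $\omega$ is an integer of modulus at most $2/3$, hence zero. Thus
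\[
\omega(au,av)-\omega(u,v)=\int_{\gamma_v}\omega-\int_{\gamma_u}\omega .
\]
The left side is source-free and the right side has zero periods, so both vanish. This proves invariance.

By invariance, $\chi(a)=f_\omega(av)/f_\omega(v)$ does not depend on $v$, and it defines a character of $A$. For $h\in H$, the number $\chi(h)=f_\omega(ho)$ has argument in $[-\pi/3,\pi/3]$. This arc contains no nontrivial subgroup of the circle, so $\chi$ is trivial on $H$.

Finally, suppose that two slow windings give the same character. The sum of their difference along a short walk is then an integer of modulus at most $23/(3r)<1$. By Lemma~\ref{lem:structure}(b), the difference vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Suppose that $\omega_1,\omega_2,\omega_3$ are linearly independent slow windings, and put $z(w)=(\int_w\omega_i)_{i=1}^3$. By Lemma~\ref{lem:structure}(b), the vectors $z(w)$ of the short walks span $\R^3$. Choose three of them, $z_1,z_2,z_3$, whose determinant has maximal modulus. By Cramer's rule, the vector of every short walk has coordinates in $[-1,1]$ in this basis.

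Let $j\in(2\Z)^3$ satisfy $\|j\|_\infty\le(r-2)/69$. Concatenating $A$-translates of the three chosen walks and of their reversals, we obtain a walk of length at most $r-2$ from $o$ to a node $v_j\in Ao$, with vector $\sum_ij_iz_i$.

Suppose that $d(v_j,v_{j'})\le4$. A geodesic between these nodes is an $A$-translate of a short walk. Together with the two constructed walks it forms a closed walk of length at most $2r$, on which all three periods vanish. Hence $\|j-j'\|_\infty\le1$, and so $j=j'$.

The balls of radius two around the nodes $v_j$ are therefore disjoint. They lie within distance $r$ of $o$, and there are $(2\lfloor(r-2)/138\rfloor+1)^3\ge(r/200)^3$ of them. This gives $b(r)>10^{-7}r^3B$, contrary to the definition of $r$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Let $\nu(x)$ be the number of nonzero $\omega\in\Lambda$ with $\ell_\omega\le x$. Then
\[
\nu(x)\le\frac{CN\sqrt x}{B}\quad\text{for }0<x\le(6r)^{-2},\qquad \nu(x)\le\frac{CNx}{Br}\quad\text{for }x\ge(6r)^{-2}.
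\]
\end{lemma}

\begin{proof}
Let $n\ge r$ be an integer, and consider the windings with $\|\omega\|_\infty\le1/(6n)$. Their functions $f_\omega$ are orthonormal by Lemma~\ref{lem:invariant}, and have real part at least $1/2$ on the ball of radius $n$ around $o$. Bessel's inequality for the indicator of this ball shows that there are at most $4N/b(n)$ such windings.

If one of them is nonzero, then $n\le D$, because all periods are integer combinations of periods of closed walks of length at most $2D+1$. In that case $b(n)\ge Bn/10$. Taking $n=\lfloor1/(6\sqrt x)\rfloor$ and using~\eqref{eq:sup} gives the first bound.

Now let $x\ge(6r)^{-2}$. Since $\dim X\le2$, the ball of radius $\sqrt x$ in $(X,\|\cdot\|_\infty)$ is covered by $Cr^2x$ balls of radius $1/(12r)$. Two lattice points in one small ball differ by a slow winding. So each small ball contains at most $4N/b(r)\le CN/(Br^3)$ lattice points, which gives the second bound.
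\end{proof}

\begin{lemma}\label{lem:geometry}
Every point of $\T$ is within distance $46$ of $\phi(V)$. Moreover,
\[
\frac{M_2}2\le\diam\T\le\sqrt2\,D+48,\qquad M_2(1+M_1)\le\frac{CN}{B}.
\]
\end{lemma}

\begin{proof}
Expanding in an orthonormal basis of $X$ gives $\sum_{e\in E}|y(e)|^2=N\dim X$. The group $\Aut(G)$ preserves $X$ and its norm, so it preserves the lengths $|y(e)|$. It follows that
\[
\sum_{e\ni u}|y(e)|^2=2\dim X\le4\qquad\text{for every node }u.
\]
Each edge thus has length at most $2$, and two distinct edges with a common node have total length at most $2\sqrt2$. Pairing consecutive edges of a geodesic shows that $\phi(V)$ lies within distance $\sqrt2D+2$ of $\phi(o)=0$.

The displacements of short walks have length at most $46$, and they span $X$ by Lemma~\ref{lem:structure}(b). Their integer combinations are displacements of walks from $o$, so they project into $\phi(V)$. Rounding coordinates in a basis of such displacements proves the first claim, and hence the upper bound on $\diam\T$. For the lower bound, a point $x$ with $\langle\omega_*,x\rangle=1/2$ is at distance at least $M_2/2$ from $0$.

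We now have $M_2\le CD\le CN/B$. If $\dim\T=2$, then $\Lambda$ has covolume $1/(M_1M_2)$, so $\nu(x)\sim M_1M_2x/(4\pi)$ as $x\to\infty$. Lemma~\ref{lem:lattice} then gives $M_1M_2\le CN/B$.
\end{proof}

\subsection{Counting the Laplacian eigenvalues}

Let $\cN(x)=\#\{i:\lambda_i\le x\}$ and $x_0=B/(48\Delta)$.

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] $\cN(x_0)\le8N/B$ and $\cN(\Delta/2)\le4N/\Delta$.
\item[(b)] $\cN(x)\le\frac{CN}{B}\max\{x,r^{-2}\}^{3/2}$ for $0\le x\le\Delta/2$.
\item[(c)] Every eigenvalue of $L$ on $W^\perp$ is at least $r^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the spectral embedding of~\cite{LO}. Let $U\ne0$ be an $\Aut(G)$-invariant subspace of $\R^V$ spanned by eigenvectors with eigenvalues at most $x$. The orthogonal projection $\Pi$ onto $U$ has constant diagonal $\dim U/N$. Let $F_u$ be its column $u$, scaled to unit length. Then $\langle F_u,F_v\rangle=\Pi_{uv}/\Pi_{oo}$, and so
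\begin{equation}\label{eq:embedding}
\sum_{v\sim u}\|F_u-F_v\|^2=\frac{2(L\Pi)_{uu}}{\Pi_{uu}}\le2x,\qquad \sum_{v\in V}\langle F_o,F_v\rangle^2=\frac N{\dim U}.
\end{equation}
If $m$ nodes satisfy $\|F_v-F_o\|\le1$, the second identity gives $\dim U\le4N/m$. For (a) and (b), we take $U$ to be the span of all eigenvectors with eigenvalue at most $x$.

(a) Call an edge $\{u,v\}$ long if $\|F_u-F_v\|>1/2$. At most $8x$ long edges meet any node. So at most $24x\Delta$ walks of length one or two from $o$ use a long edge, and $m\ge B-24x\Delta$. For $x=x_0$ this gives $m\ge B/2$, which proves the first bound. The second follows from $\sum_i(\Delta-\lambda_i)^2=N\Delta$, the trace of the squared adjacency matrix.

(b) If $1/(2r^2)\le x\le1/8$, then $n=\lfloor(2x)^{-1/2}\rfloor$ lies in $[2,r]$. By~\eqref{eq:embedding}, adjacent nodes satisfy $\|F_u-F_v\|\le1/n$, so $m\ge b(n)\ge cBx^{-3/2}$. Smaller $x$ follow by monotonicity. If $1/8\le x\le\Delta/2$, then (a) gives $\cN(x)\le8N/B$ when $x\le x_0$, and $\cN(x)\le4N/\Delta\le192Nx/B$ otherwise.

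(c) Let $U$ be the space of real eigenvectors in $W^\perp$ with eigenvalue $x$. It is $\Aut(G)$-invariant because $H$ is normal. Since $\sum_{v\in Ho}F_v=0$, some $v\in Ho$ has $\langle F_o,F_v\rangle\le0$. Then $\sqrt2\le\|F_o-F_v\|\le r\sqrt{2x}$.
\end{proof}

The term $1/\Delta$ of Theorem~\ref{thm:main} comes from times $t\le1$.

\begin{lemma}\label{lem:short}
For all nodes $u,v$, we have $\int_0^1p_t(u,v)\ud t=\frac1\Delta\mathbf 1_{u=v}+O(1/B)$.
\end{lemma}

\begin{proof}
Define $h$ by
\[
\int_0^1e^{-t\lambda}\ud t=\frac1\Delta+\frac{\Delta-\lambda}{\Delta^2}+h(\lambda).
\]
The entries of $(\Delta I-L)/\Delta^2$ lie between $0$ and $\Delta^{-2}\le2/B$. By~\eqref{eq:CS}, it suffices to show that $\frac1N\sum_i|h(\lambda_i)|=O(1/B)$.

For $\lambda\le\Delta/2$ we have $|h(\lambda)|\le2\min\{1,1/\lambda\}$. By Lemma~\ref{lem:count}(a), these eigenvalues contribute at most $16/B+8/(\Delta x_0)=O(1/B)$. For $\lambda>\Delta/2$ we use the identity
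\begin{equation}\label{eq:expand}
\frac1\lambda=\frac1\Delta+\frac{\Delta-\lambda}{\Delta^2}+\frac{(\Delta-\lambda)^2}{\Delta^2\lambda}.
\end{equation}
It gives $|h(\lambda)|\le2(\Delta-\lambda)^2/\Delta^3+e^{-\lambda}/\lambda$. Since $\sum_i(\Delta-\lambda_i)^2=N\Delta$, these eigenvalues contribute $O(\Delta^{-2})=O(1/B)$.
\end{proof}

\subsection{Continuous approximation of the low spectrum}

For a small absolute constant $c_0\le1/36$, let
\[
\Omega=\{\omega\in\Lambda:\ \ell_\omega\le c_0r^{-2}\},\qquad \theta=\frac{c_0}{\pi^2r^2}.
\]
Every element of $\Omega$ is slow, by~\eqref{eq:sup}.

\begin{lemma}\label{lem:match}
If $c_0$ is small enough, then $L$ has an orthonormal eigenbasis containing distinct vectors $\psi_\omega$, $\omega\in\Omega$, with eigenvalues $\lambda_\omega$, such that
\[
\frac{\ell_\omega}2\le\lambda_\omega\le\ell_\omega,\qquad \ell_\omega-\lambda_\omega\le C\ell_\omega^2,\qquad \|\psi_\omega-f_\omega\|_\infty\le C\ell_\omega .
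\]
All other vectors of this basis have eigenvalue greater than $\theta$.
\end{lemma}

\begin{proof}
We choose the basis separately in $W^\perp$ and in each $W_\chi$. If $f\in W_\chi$, then $|f(u)|$ and $\sum_{v\sim u}|f(u)-f(v)|^2$ are constant on each orbit of $A$. As in~\eqref{eq:sup}, this gives
\begin{equation}\label{eq:block}
\|f\|_\infty^2\le12\|f\|^2,\qquad |f(u)-f(v)|^2\le24\langle Lf,f\rangle\quad\text{for }u\sim v.
\end{equation}
Any two orbits are within distance $11$, so
\begin{equation}\label{eq:osc}
\max|f|-\min|f|\le54\,\langle Lf,f\rangle^{1/2}.
\end{equation}
A two-dimensional subspace of $W_\chi$ contains a unit vector that vanishes at $o$, and a unit vector has $\max|f|\ge1$. By~\eqref{eq:osc}, all eigenvalues of $L$ on $W_\chi$ except the lowest, counted with multiplicity, are therefore at least $54^{-2}$.

\smallskip
\emph{From windings to eigenvectors.} Let $\omega\in\Omega$ and $f_\omega\in W_\chi$. Let $\lambda_\omega$ be the lowest eigenvalue on $W_\chi$, with unit eigenvector $\psi_\omega$. By Lemma~\ref{lem:invariant}, different $\omega$ use different spaces $W_\chi$. By~\eqref{eq:sup},
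\[
\ell_\omega-C\ell_\omega^2\le\langle Lf_\omega,f_\omega\rangle=\frac4N\sum_{e\in E}\sin^2(\pi\omega(e))\le\ell_\omega,
\]
so $\lambda_\omega\le\ell_\omega$. Because $\omega$ is source-free, the first-order term of $Lf_\omega$ cancels:
\[
|Lf_\omega(u)|=\Bigl|\sum_{v\sim u}\bigl(1+2\pi i\,\omega(u,v)-e^{2\pi i\omega(u,v)}\bigr)\Bigr|\le2\pi^2\sum_{v\sim u}\omega(u,v)^2\le2\pi^2\ell_\omega .
\]
Choose the phase of $\psi_\omega$ so that $f_\omega=\alpha\psi_\omega+g$, with $\alpha\ge0$ and $g\perp\psi_\omega$. Then
\[
54^{-2}\|g\|\le\|Lg\|\le\|Lf_\omega\|\le2\pi^2\ell_\omega .
\]
Hence $\langle Lg,g\rangle\le C\ell_\omega^2$ and $0\le1-\alpha^2\le C\ell_\omega^2$. It follows that
\[
\lambda_\omega\ge\alpha^2\lambda_\omega=\langle Lf_\omega,f_\omega\rangle-\langle Lg,g\rangle\ge\ell_\omega-C\ell_\omega^2,
\]
which is at least $\ell_\omega/2$ for small $c_0$. Also $\|\psi_\omega-f_\omega\|\le C\ell_\omega$, and~\eqref{eq:block} turns this into a uniform bound.

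\smallskip
\emph{From eigenvectors to windings.} Let $f$ be a basis vector with eigenvalue $\lambda\le\theta$. By Lemma~\ref{lem:count}(c), it lies in some $W_\chi$. For small $c_0$, \eqref{eq:block} and~\eqref{eq:osc} give $|f|\ge1/2$ and $|f(u)-f(v)|<1$ on edges. The principal argument thus defines a flow
\[
\eta(u,v)=\frac1{2\pi}\arg\frac{f(v)}{f(u)} .
\]
It is $A$-invariant, has integer periods, and satisfies
\[
2|\eta(u,v)|\le|\sin(\pi\eta(u,v))|\le|f(u)-f(v)|.
\]
Let $\omega$ be its orthogonal projection onto the source-free flows. Then $\omega(u,v)=\eta(u,v)-\xi(v)+\xi(u)$ for a unique real function $\xi$ of mean zero, and $\xi$ is $A$-invariant by uniqueness. So $\omega$ is an $A$-invariant winding, and
\[
\ell_\omega\le4\pi^2|\eta|^2\le\pi^2\lambda\le c_0r^{-2}.
\]
By~\eqref{eq:sup} it is slow, and hence it belongs to $\Omega$. Moreover $f_\omega$ is a constant multiple of $e^{-2\pi i\xi}f/|f|$, so $f_\omega\in W_\chi$. Since $\lambda<54^{-2}$, the vector $f$ is the lowest eigenvector in $W_\chi$, namely $\psi_\omega$.
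\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heat}]
Using the basis of Lemma~\ref{lem:match}, we compare
\[
Np_t(u,v)=\sum_ie^{-t\lambda_i}\psi_i(u)\overline{\psi_i(v)}
\quad\text{and}\quad
q_t(\phi(u)-\phi(v))=\sum_{\omega\in\Lambda}e^{-t\ell_\omega}f_\omega(u)\overline{f_\omega(v)}.
\]
The two terms indexed by $\omega=0$ agree. For any other $\omega\in\Omega$, they differ by at most
\[
C(\ell_\omega+t\ell_\omega^2)e^{-t\ell_\omega/2}\le Ct^{-1}e^{-t\ell_\omega/4}.
\]
By the first bound of Lemma~\ref{lem:lattice} and~\eqref{eq:laplace} with $a=1/2$, these differences sum to at most $CNt^{-3/2}/B$.

The remaining terms of the second sum have $\ell_\omega>c_0r^{-2}$. For $x>c_0r^{-2}$, Lemma~\ref{lem:lattice} gives $\nu(x)\le CNx^{3/2}/B$. By~\eqref{eq:laplace}, these terms contribute at most $CNt^{-3/2}/B$.

By~\eqref{eq:CS}, the remaining terms of the first sum contribute at most $\sum_{\lambda_i>\theta}e^{-t\lambda_i}$. The eigenvalues in $(\theta,\Delta/2]$ give at most $CNt^{-3/2}/B$, by Lemma~\ref{lem:count}(b) and~\eqref{eq:laplace}. The larger ones give at most $Ne^{-t\Delta/2}\le CN(t\Delta)^{-2}\le CNt^{-3/2}/B$, since $t\ge1$.
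\end{proof}

\subsection{From the heat kernel to the resistance}

It remains to integrate the heat kernel of the torus. Let
\[
Q(x)=\int_1^\infty(q_t(x)-1)\ud t .
\]
As in the two-dimensional estimate of~\cite{RFF}, we treat the one-dimensional modes separately.

\begin{lemma}\label{lem:torus}
Let $x\in\T$ be at distance $\rho$ from $0$, and let $s$ be the fractional part of $\langle\omega_*,x\rangle$. Then
\begin{multline*}
Q(x)=\frac{M_2^2}{12}-\frac{M_2^2}2s(1-s)+\frac{M_1M_2}{2\pi}\bigl(\log_+M_1-\log_+\min\{M_1,\rho\}\bigr)\\+O\bigl(M_2(1+M_1)\bigr).
\end{multline*}
\end{lemma}

\begin{proof}
If $\T$ is a point, both sides vanish. Otherwise write $q_t-1=q_t'+q_t''$, where $q'_t$ collects the nonzero multiples of $\omega_*$. Comparison with a Gaussian integral gives $|q'_t|\le M_2/\sqrt{4\pi t}$. Therefore
\[
\int_1^\infty q'_t\ud t=\sum_{n\ne0}\frac{M_2^2e^{2\pi ins}}{4\pi^2n^2}+O(M_2)=\frac{M_2^2}2\Bigl(\frac16-s(1-s)\Bigr)+O(M_2).
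\]
This settles the case of a circle.

If $\dim\T=2$, then $\Lambda$ lies on lines parallel to $\omega_*$, spaced $1/M_1$ apart. Summing line by line, we find
\begin{equation}\label{eq:lines}
|q''_t|\le\Bigl(1+\frac{M_2}{\sqrt{4\pi t}}\Bigr)\sum_{j\ne0}e^{-4\pi^2j^2t/M_1^2}.
\end{equation}
The integral of the right side over $t\ge M_1^2$ is $O(M_1^2+M_1M_2)=O(M_1M_2)$. This proves the lemma when $M_1\le1$.

If $M_1>1$, we must also integrate $q''_t$ over $[1,M_1^2]$. Replacing $q''_t$ by $q_t$ on this interval costs $O(M_1M_2)$. By Poisson summation,
\begin{equation}\label{eq:poisson}
q_t(x)=\frac{M_1M_2}{4\pi t}\sum_{z\in x+\Lambda^*}e^{-|z|^2/4t}.
\end{equation}
The lattice $\Lambda^*$ is a rotated copy of $M_1M_2\Lambda$, so the points $z$ are at least $M_1$ apart. One of them has norm $\rho$, and all others have norm at least $M_1/2$. For $t\le M_1^2$, the others contribute $O(e^{-M_1^2/32t})$ to the sum, and thus $O(M_1M_2)$ to the integral. Finally, replacing $e^{-\rho^2/4t}$ by $\mathbf 1_{t\ge\rho^2}$ gives
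\[
\int_1^{M_1^2}e^{-\rho^2/4t}\,\frac{\mathrm dt}t=2\bigl(\log M_1-\log_+\min\{M_1,\rho\}\bigr)+O(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the integral in~\eqref{eq:green} at $t=1$. Lemma~\ref{lem:short}, Theorem~\ref{thm:heat} and the inequality $N\ge B$ give
\[
L^+_{uv}=\frac1\Delta\mathbf 1_{u=v}+\frac1NQ\bigl(\phi(u)-\phi(v)\bigr)+O\!\left(\frac1B\right).
\]
Now insert Lemma~\ref{lem:torus}, whose error is $O(N/B)$ by Lemma~\ref{lem:geometry}. The first two identities in~\eqref{eq:green} yield~\eqref{eq:ave} and~\eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The degree is eventually constant and $N\to\infty$. For each $t$, the value $p_t(o,o)$ converges to the diagonal heat kernel $p_t^\infty$ of $G_\infty$, and $R_\infty=\int_0^\infty p_t^\infty\ud t$.

Let $a=\limsup M_2(1+M_1)/N$. Poisson summation on $\Z\omega_*$ and formula~\eqref{eq:poisson} show that, for $t\ge1$,
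\[
q_t(0)\ge\max\Bigl\{\frac{M_2}{\sqrt{4\pi t}},\frac{M_1M_2}{4\pi t}\Bigr\}\ge\frac{M_2(1+M_1)}{8\pi t}.
\]
By Theorem~\ref{thm:heat}, $p_t^\infty\ge a/(8\pi t)-Ct^{-3/2}$. Since $R_\infty$ is finite, $a=0$.

The bound on $q'_t$ and~\eqref{eq:lines} give $q_t(0)\le(1+M_1)(1+M_2)$ for $t\ge1$, so $q_t(0)/N\to0$. Theorem~\ref{thm:heat} allows dominated convergence in
\[
\Rave-\frac{Q(0)}N=\int_0^1\Bigl(p_t(o,o)-\frac1N\Bigr)\ud t+\int_1^\infty\Bigl(p_t(o,o)-\frac{q_t(0)}N\Bigr)\ud t,
\]
and the limit is $R_\infty$. Because $a=0$, the error in Lemma~\ref{lem:torus} is $o(N)$.
\end{proof}

\subsection{Analysis of the extremal cases}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use repeatedly that $1$, $r^3$ and $M_1M_2$ are all $O(N/B)$.

\smallskip
\emph{The identity.} If $\T$ is not a point, Lemma~\ref{lem:geometry} provides a pair of nodes with $M_2|s-\frac12|\le46$ and $\rho\ge M_2/2-46$. When $M_2>92$ these nodes are distinct, and they maximize the bracket in~\eqref{eq:pair} up to $O(1+M_1M_2)$. When $M_2\le92$ the bracket is $O(1)$ for all pairs. In either case,
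\begin{equation}\label{eq:max}
\Rmax=\frac2\Delta+\frac1N\left(\frac{M_2^2}4+\frac{M_1M_2}\pi\log_+M_1\right)+O\!\left(\frac1B\right).
\end{equation}
Subtracting twice~\eqref{eq:ave} leaves $M_2^2/(12N)+O(1/B)$. By Lemma~\ref{lem:match}, $1/\lambda_\omega=1/\ell_\omega+O(1)$ for nonzero $\omega\in\Omega$. All other nonzero eigenvalues, of $G$ or of $\T$, have inverse $O(r^2)$. Hence
\begin{equation}\label{eq:lambda2}
\frac1{\lambda_2}=\frac{M_2^2}{4\pi^2}+O(r^2),
\end{equation}
and~\eqref{eq:identity} follows.

\smallskip
\emph{The spectral bound.} If $\Omega=\{0\}$, then $M_2=O(r)$ and the bracket in~\eqref{eq:ave} is $O(r^3)$. Otherwise $\omega_*\in\Omega$, and $x=M_2^2/(4\pi^2)$ satisfies $x\le1/\lambda_{\omega_*}\le1/\lambda_2$. If $M_2\le4M_1$, the bracket equals
\[
\frac{M_1M_2}{4\pi}\log_+x+O(M_1M_2),
\]
and Hermite's inequality gives $\frac{M_1M_2}{4\pi}\le\frac{2\pi}{\sqrt3}x$. If $M_2>4M_1$, the bracket is at most
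\[
\frac\pi4x\log_+x+Cx\le\frac{2\pi}{\sqrt3}x\log_+x+O(1).
\]
This proves~\eqref{eq:gap}.

\smallskip
\emph{The diameter bound.} If $M_2>4M_1$, then $M_2\le2\sqrt2D+96$ shows that the bracket in~\eqref{eq:max} is at most
\[
\frac2\pi D^2\log D+CD^2\le\frac{3\sqrt3}\pi D^2\log D+O(1).
\]
If $M_2\le4M_1$, define $a\ge0$ by $M_1M_2=3\sqrt3\,a^2$. The bracket is then $\frac{3\sqrt3}\pi a^2\log_+a+O(a^2)$. When $a>0$, the Voronoi cell of $\Lambda^*$ is a polygon with at most six sides, contained in a disc of radius $\diam\T$. Its area is thus at most $\frac{3\sqrt3}2(\diam\T)^2$, and Lemma~\ref{lem:geometry} gives $a\le D+34$. Hence $a^2\log_+a\le D^2\log D+O(a^2)$, which proves~\eqref{eq:diam}.

\smallskip
\emph{Optimality.} Let $\zeta=e^{2\pi i/3}$ and $J=n(1-\zeta)\Z[\zeta]$, with $n$ large. On the node set $(\Z[\zeta]/J)\times\Z_3$, join $(z,j)$ to $(z\pm\zeta^j,j)$ and to $(z,j\pm1)$. This graph has degree four and $N=9n^2$. The translations and the map $(z,j)\mapsto(\zeta z,j+1)$ generate a transitive group of automorphisms. The Voronoi cell of $J$ is the hexagon with vertices $\pm n\zeta^j$. Its points in $\Z[\zeta]$ are reached from $0$ by at most $n$ unit steps in two directions, so $D\le n+3$. Balls grow at most quadratically, so $r=O(1)$.

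For a vector $\xi$ in the plane, let $\omega_\xi(e)$ be the scalar product of $\xi$ with the step of $e$ in the first coordinate, which is $\pm\zeta^j$ or $0$. This flow is source-free and has $|\omega_\xi|^2=|\xi|^2/2$. It is a winding exactly when $\xi$ lies in the dual lattice of $J$. For large $n$, a reduced basis of that lattice gives slow windings, and these generate $\Lambda$ by Proposition~\ref{prop:dim}. So $\T$ is $\C/J$ dilated by $\sqrt2$, and
\[
M_1=\sqrt6\,n,\qquad M_2=\tfrac{\sqrt3}2M_1,\qquad M_1M_2=3\sqrt3\,n^2.
\]
By~\eqref{eq:ave}, \eqref{eq:max} and~\eqref{eq:lambda2}, both sides of~\eqref{eq:gap} are $\frac{\log n}{2\sqrt3\,\pi}+O(1)$, and both sides of~\eqref{eq:diam} are $\frac{\log n}{\sqrt3\,\pi}+O(1)$. Neither constant can therefore be decreased.
\end{proof}

We finish with the two examples announced in Section~\ref{sec:results}. Summing~\eqref{eq:expand} over the nonzero eigenvalues, and using $\lambda_i\le2\Delta$, gives
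\[
\Rave\ge\frac1\Delta+\frac1{2\Delta^2}-\frac5{2N\Delta}.
\]
On the hypercube of dimension $\Delta$, the quantity $B$ has order $\Delta^2$, and the torus terms are exponentially small by Lemma~\ref{lem:geometry}. So the error in~\eqref{eq:ave} has order exactly $1/B$ for large $\Delta$.

On the three-dimensional toroidal grid of large side $M$, we have $B=25$ and $b(n)\ge(n/3)^3$ for $n\le D$. Hence $r>D$, so there is no nonzero slow winding and $\T$ is a point. The difference $p_t(o,o)-1/N$ has order $t^{-3/2}$ for $1\le t\le cM^2$, which matches Theorem~\ref{thm:heat}.

\section{Conclusion}\label{sec:concl}

The one-dimensional, two-dimensional and high-dimensional terms found for toroidal grids in~\cite{RFF} describe the resistance of every finite connected vertex-transitive graph, up to an error $O(1/B)$. Beyond the size and the degree, only two lengths are needed to compute the average resistance at this accuracy. The reason is that the eigenvalues below a threshold of order $r^{-2}$ are close to those of a flat torus of dimension at most two, while the remaining small eigenvalues are no more numerous than in dimension three.

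Two limitations remain. First, the coefficients of the main terms are explicit, but $r_0$ and the constants in the errors are not, because the threshold $n_0$ in~\cite{TTballs} is ineffective. Numerical constants in Theorem~\ref{thm:TT} would give numerical constants throughout. Second, our proofs use exact transitivity and unit resistors. We leave open how much of the formula survives for weighted networks, or for networks that are only approximately homogeneous.

\begin{thebibliography}{99}

\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automat. Control}, 57, 2012.

\bibitem{BH} P.~Barooah and J.~P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{BFT} I.~Benjamini, H.~Finucane, and R.~Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. \emph{Combinatorica}, 37, 2017.

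\bibitem{BK} I.~Benjamini and G.~Kozma. A resistance bound via an isoperimetric inequality. \emph{Combinatorica}, 25, 2005.

\bibitem{BHT} N.~Berestycki, J.~Hermon, and L.~Teyssier. On the universality of fluctuations for the cover time. arXiv:2202.02255.

\bibitem{BGT} E.~Breuillard, B.~Green, and T.~Tao. The structure of approximate groups. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 116, 2012.

\bibitem{CJK} G.~Chinta, J.~Jorgenson, and A.~Karlsson. Zeta functions, heat kernels, and spectral asymptotics on degenerating families of discrete tori. \emph{Nagoya Math. J.}, 198, 2010.

\bibitem{KS} M.~Kotani and T.~Sunada. Albanese maps and off diagonal long time asymptotics for the heat kernel. \emph{Comm. Math. Phys.}, 209, 2000.

\bibitem{LRH} U.~von Luxburg, A.~Radl, and M.~Hein. Hitting and commute times in large random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem{LO} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. \emph{Int. Math. Res. Not.}, 2018.

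\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{RFF} W.~S. Rossi, P.~Frasca, and F.~Fagnani. Average resistance of toroidal graphs. \emph{SIAM J. Control Optim.}, 53, 2015. arXiv:1309.2172.

\bibitem{RFFnote} W.~S. Rossi, P.~Frasca, and F.~Fagnani. Note on ``Average resistance of toroidal graphs'' by Rossi, Frasca and Fagnani. arXiv:1702.00293.

\bibitem{TTballs} R.~Tessera and M.~Tointon. Balls in groups: volume, structure and growth. arXiv:2403.02485.

\bibitem{TTres} R.~Tessera and M.~Tointon. Sharp relations between volume growth, isoperimetry and escape probability in vertex-transitive graphs. arXiv:2001.01467.

\end{thebibliography}

\end{document}
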